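\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the noise threshold for fluid limits in two-state mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric game with $N+1$ players, two states, quadratic control cost and a finite horizon has a unique Markov perfect equilibrium. Hajek and Livesay showed that deterministic fluid limits of these equilibria solve the mean field game if the players are subject to a fixed positive background jump rate. They conjectured that the background rate is not needed. This paper finds exactly how much of it is needed. For a convergent sequence of rates $\eta_N$, every deterministic subsequential fluid limit is a mean field game equilibrium, for all time-independent Lipschitz costs and all horizons, if and only if $\liminf N\eta_N>0$.

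The conjecture is false even for limits along the full sequence: a counterexample is given with smooth costs and zero background rate. It is also shown that a deterministic limit can violate the mean field equations in only one way. The population stands still although the players strictly prefer one state, and it remains still until they are indifferent. In particular, the conjecture does hold if the two states have the same running cost.
\end{abstract}

\section{Introduction and related work}

Mean field games \cite{HCM,LL} are meant to describe Nash equilibria of games with many players. They rest on the premise that no single player can influence the population. For feedback strategies this premise requires proof, because the other players may react to a deviation. For finite state games, convergence of the feedback equilibria was proved by Gomes, Mohr, and Souza \cite{GMS} for short horizons. Bayraktar and Cohen \cite{BC} and Cecchin and Pelino \cite{CP} proved it when the master equation has a regular solution, as it does under monotonicity.

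Hajek and Livesay \cite{HL} consider a two-state game without monotonicity. Their Proposition 1 states that any deterministic fluid limit of the Markov perfect equilibria is a mean field game (MFG) equilibrium, provided that each player makes uncontrolled jumps at a fixed rate $\eta>0$. The proof is a change of measure that needs $\eta>0$, and they conjecture that the statement remains true for $\eta=0$. The general limit theorems for diffusions of Lacker \cite{Lacker} and Lacker and Le Flem \cite{LLF}, which also cover random limits, likewise assume a fixed nondegenerate noise.

Two particular nonmonotone games have been analyzed with $\eta=0$. Cecchin, Dai Pra, Fischer, and Pelino \cite{CDFP} treat a terminal cost that rewards agreement with the majority, and Bayraktar and Zhang \cite{BZ} treat the follow the crowd running cost of \cite{HL}. For unbalanced initial conditions, the limit in both games is the MFG equilibrium given by an entropy solution of the master equation. Both proofs use the symmetry between the two states to show that a sign pattern of the equilibrium policy is preserved. Our examples also use preserved inequalities, but they have no such symmetry. Recent work on which equilibrium is selected includes \cite{DJS}, for open-loop diffusion games. Our question is whether the limit is an equilibrium at all.

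Threats of retaliation are a known obstacle to convergence. Doncel, Gast, and Gaujal \cite{DGG} construct Markov trigger equilibria with no mean field counterpart in games with finitely many actions. Cardaliaguet and Rainer \cite{CR} use history dependent punishments in ergodic games. In those settings the finite game has many equilibria and a suitable one is chosen. Here the Markov perfect equilibrium is unique, so a trigger has to be produced by backward induction from continuous terminal costs. The mechanism is related to that of Benoit and Krishna \cite{BK}, in which different continuation equilibria support cooperation over a finite horizon. The principle that noise makes individuals negligible is classical; see \cite{FLP,AS}. The quadratic variation bound in Appendix \ref{app:proofs} is an estimate of that kind.

\section{Problem formulation}

We use the model of \cite{HL}, but let the background rate depend on the number of players. Each of $N+1$ players has a state $i\in\{0,1\}$ and leaves it at rate $\alpha_t+\eta_N$, where $\alpha_t\ge0$ is the player's control. Throughout, $\eta_N\ge 0$ and $\eta_N\to\eta\in[0,\infty)$. A player minimizes
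\[
\E\left[\int_0^T\Big(f(i(t),\theta_t)+\frac{\alpha_t^2}{2}\Big)dt+\psi(i(T),\theta_T)\right],
\]
where $\theta_t$ is the fraction of the other players in state $0$. The functions $f(i,\cdot)$ and $\psi(i,\cdot)$ are Lipschitz on $[0,1]$ and do not depend on $t$ or $N$. Write $\delta f=f(1,\cdot)-f(0,\cdot)$, $\delta\psi=\psi(1,\cdot)-\psi(0,\cdot)$, and $z_\pm=\max(\pm z,0)$.

\paragraph{Hamilton Jacobi Bellman (HJB) equations for $N+1$ players}
Let $k$ be the total number of players in state $0$. Denote the equilibrium cost-to-go of a player in state $1$ by $a_k(t)$, for $0\le k\le N$, and that of a player in state $0$ by $b_k(t)$, for $1\le k\le N+1$. In the notation of \cite{HL}, $a_k(t)=u(1,k,t)$ and $b_k(t)=u(0,k-1,t)$. Set
\[
z_k=a_k-b_{k+1},\qquad p_k=(z_k)_+,\qquad q_k=(z_{k-1})_-,\qquad p_{N+1}=q_0=0 .
\]
Players in state $1$ use the control $p_k$, and players in state $0$ use $q_k$. With $\Delta^\pm g_k=g_{k\pm1}-g_k$, the HJB equations are
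\begin{align}
-\dot a_k&=f\big(1,\tfrac kN\big)-\tfrac12p_k^2-\eta_Nz_k+(N-k)(p_k+\eta_N)\Delta^+a_k+k(q_k+\eta_N)\Delta^-a_k,\label{eq:a}\\
-\dot b_k&=f\big(0,\tfrac{k-1}N\big)-\tfrac12q_k^2+\eta_Nz_{k-1}+(N+1-k)(p_k+\eta_N)\Delta^+b_k+(k-1)(q_k+\eta_N)\Delta^-b_k,\label{eq:b}
\end{align}
with $a_k(T)=\psi(1,k/N)$ and $b_k(T)=\psi(0,(k-1)/N)$. They have a unique solution, and it gives the optimal cost of a player whose opponents use $p$ and $q$ \cite{GMS,HL}. This is the Markov perfect equilibrium. Comparison with the zero control shows that $|a_k|,|b_k|\le (T-t)\|f\|_\infty+\|\psi\|_\infty$, so the controls are bounded uniformly in $N$.

In equilibrium, the number $K_t$ of players in state $0$ is a birth and death chain with generator
\[
\calL=\gamma^+\Delta^++\gamma^-\Delta^-,\qquad \gamma_k^+=(N+1-k)(p_k+\eta_N),\qquad \gamma_k^-=k(q_k+\eta_N).
\]

\paragraph{Mean field game equilibria}
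Against a deterministic trajectory $\theta$, the difference $y_t=u(1,t)-u(0,t)$ of a single player's optimal costs solves
\begin{equation}\label{eq:y}
-\dot y=\delta f(\theta)-\tfrac12y|y|-2\eta y,\qquad y_T=\delta\psi(\theta_T).
\end{equation}
The trajectory $\theta$ is an \emph{MFG equilibrium} if, for this $y$,
\begin{equation}\label{eq:theta}
\dot\theta=(1-\theta)(y_++\eta)-\theta(y_-+\eta).
\end{equation}

\paragraph{Fluid limits and the noise threshold}
\begin{definition}
A trajectory $\theta$ is a \emph{fluid limit Markov perfect (FLMP) trajectory} if, for some deterministic initial states, $\sup_{t\le T}|K_t/(N+1)-\theta_t|\to0$ in probability as $N\to\infty$. It is a \emph{subsequential FLMP trajectory} if this holds along an infinite set of values of $N$.
\end{definition}

The first notion is the one in \cite{HL}. Proposition 1 of \cite{HL} is contained in the case $\eta_N\equiv\eta>0$ of the following result.

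\begin{proposition}\label{prop:threshold}
(a) If $\liminf N\eta_N>0$, then for all $f,\psi$ and $T$, every subsequential FLMP trajectory is an MFG equilibrium.

(b) There are smooth $f$ and $\psi$ with the following property. Whenever $\liminf N\eta_N=0$, there is a horizon $T$ for which some subsequential FLMP trajectory takes values in $(0,1)$ and is not an MFG equilibrium.
\end{proposition}

Thus it suffices that the population as a whole makes background jumps at a rate bounded away from zero. Part (b) involves a subsequence, so it does not by itself refute the conjecture in \cite{HL}. The next result does.

\begin{proposition}\label{prop:counter}
Let $\eta_N\equiv0$. There are smooth $f$ and $\psi$ such that, for every $T>\pi/2$, the trajectory $\theta\equiv0$ is an FLMP trajectory and is not an MFG equilibrium.
\end{proposition}

In both examples the population stands still for a time. No other kind of failure is possible.

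\begin{proposition}\label{prop:stalls}
Let $\eta_N\to0$, and let $\theta$ be a subsequential FLMP trajectory. There are a Lipschitz function $y$ with $y_T=\delta\psi(\theta_T)$ and a countable, possibly empty, family of disjoint open subintervals of $(0,T)$, called \emph{stalls}, such that:
\begin{enumerate}
\item[(i)] Almost everywhere outside the stalls, the differential equations \eqref{eq:y} and \eqref{eq:theta} hold with $\eta=0$.
\item[(ii)] On each stall $(\sigma,\tau)$, the trajectory $\theta$ is constant and $y_t=(\tau-t)\,\delta f(\theta_\tau)\ne0$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor}
Let $\eta_N\to0$, for example $\eta_N\equiv0$. A subsequential FLMP trajectory $\theta$ is an MFG equilibrium if $\delta f\equiv0$, or if the solution of \eqref{eq:y} along $\theta$ has no zero in $(0,T]$. The second condition always holds if $\delta f\ge0$ and $\delta\psi>0$.
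\end{corollary}

\begin{proof}
Suppose there is a stall. Then $\delta f\not\equiv0$, and the function $y$ of Proposition \ref{prop:stalls} has a largest zero $\tau\in(0,T]$. No stall meets $[\tau,T]$, so $y$ agrees there with the solution of \eqref{eq:y}, which therefore vanishes at $\tau$. The last assertion follows by comparison with $-\dot y=-y^2/2$.
\end{proof}

\paragraph{Contributions of the paper}
Proposition \ref{prop:threshold} replaces the fixed background rate in \cite{HL} by a necessary and sufficient condition. Proposition \ref{prop:counter} disproves the conjecture for $\eta=0$, and Proposition \ref{prop:stalls} gives a corrected statement that holds for all costs. Initial conditions on the boundary are allowed throughout. The results concern two states and deterministic limits. We do not address the separate conjecture in \cite{HL} about stable fixed points of the best response map.

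Section \ref{sec:trigger} proves Proposition \ref{prop:counter}, and Section \ref{sec:interior} proves Proposition \ref{prop:threshold}(b). Appendix \ref{app:proofs}, which does not depend on those sections, proves Propositions \ref{prop:threshold}(a) and \ref{prop:stalls}.

In Sections \ref{sec:trigger} and \ref{sec:interior}, functions are written in terms of the time to go, $s=T-t$, and a prime denotes $d/ds$. In this variable the solution of \eqref{eq:a}--\eqref{eq:b} does not depend on $T$. We use two standard facts about a solution of $\pi'=\calL\pi$, where $\calL$ is a birth and death generator. It is a martingale along the chain, and it remains monotone in $k$ if it is monotone at $s=0$. The second fact holds because two copies of the chain can be coupled so that they never cross.

\section{A counterexample with zero background rate}\label{sec:trigger}

Let $\eta_N=0$. For a small $\eps>0$, choose a smooth nonincreasing function $\rho$ with $\rho(0)=1$ and $0\le\rho(\theta)\le(1-\theta/\eps)_+$. Put $\varphi(\theta)=(\theta+\theta^2)/2$ and
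\[
f(1,\theta)=\theta^2-\tfrac\theta2,\qquad f(0,\theta)=f(1,\theta)-\tfrac12,\qquad
\psi(1,\cdot)=\varphi+1-\rho,\qquad\psi(0,\cdot)=\varphi+\rho .
\]
Along $\theta\equiv0$, equation \eqref{eq:y} reads $y'=(1-y|y|)/2$ with $y(0)=-1$. Hence $y(s)=\tan(s/2-\pi/4)$ for $s\le\pi/2$, and $y>0$ afterwards. So $\theta\equiv0$ is not an MFG equilibrium if $T>\pi/2$.

We show that $k=0$ is nevertheless absorbing for all large $N$. The reason is that, except near the end of the game, one move to state $0$ sets the whole population in motion, and this cancels the gain of the player who moved.

\subsection{An explicit solution and the deviations from it}

Write $x_k=k/N$, and define
\[
\mu(s)=\frac{1-e^{-s}}{2N},\qquad W_k=\varphi(x_k)+(1-x_k)\mu,\qquad \omega_k=N\Delta^+W_k=\frac12+x_k+\frac{e^{-s}}{2N}.
\]
Since $f(0,x)=-(1-x)(\frac12+x)$, we have $W_k'=f(0,x_k)+(1-x_k)\omega_k$. So if $\rho$ were zero, \eqref{eq:a}--\eqref{eq:b} would be solved by $a_k=W_k+1$ and $b_k=W_{k-1}$, with $p_k=1$ for $k\le N$. For the actual solution, put
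\[
P_k=W_k+1-a_k,\qquad Q_k=b_k-W_{k-1}.
\]
Then $P_k(0)=\rho(x_k)$, $Q_k(0)=\rho(x_{k-1})$, and
\begin{align}
P_k'&=(N-k)p_k\Delta^+P_k+kq_k\Delta^-P_k-(1-p_k)\Big[\frac{1+p_k}2-(1-x_k)\omega_k\Big]+x_k\omega_{k-1}q_k,\label{eq:P}\\
Q_k'&=(N+1-k)p_k\Delta^+Q_k+(k-1)q_k\Delta^-Q_k-(1-p_k)(1-x_{k-1})\omega_{k-1}-x_{k-1}\omega_{k-2}q_k-\tfrac12q_k^2.\label{eq:Q}
\end{align}
Also $z_k=1-P_k-Q_{k+1}$, so
\begin{equation}\label{eq:pq}
|1-p_k|\le|P_k|+|Q_{k+1}|\quad(k\le N),\qquad q_k=(P_{k-1}+Q_k-1)_+\quad(k\ge1).
\end{equation}

We have $a_0(0)=f(1,0)=0$ and $b_1(0)=1$. Until $b_1=\mu+Q_1$ first vanishes, uniqueness for \eqref{eq:a} at $k=0$ gives $a_0=0$, $p_0=0$ and $P_0=1+\mu$. The goal is therefore to prove that $b_1$ stays positive.

Let $\pi'=\calL\pi$, with $\pi_0(0)=1$ and $\pi_k(0)=Q_k(0)$ for $k\ge1$. Then $\pi_k\in[0,1]$ is nonincreasing in $k$. Let $\bar k=\lceil\eps N\rceil+1$, which is at most $2\eps N$ for large $N$.

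\begin{lemma}\label{lem:short}
There is an absolute constant $s_0\in(0,1]$ such that the following holds on $[0,s_0]$, for all sufficiently small $\eps$ and then all large $N$. We have $b_1>0$, and $P_k,Q_k,\pi_k$ vanish for $k\ge\bar k$. For $1\le k\le\bar k$,
\begin{gather}
|P_k|\le\tfrac32(\pi_k+\mu),\qquad|Q_k-\pi_k|\le\tfrac12(\pi_k+\mu),\label{eq:cone}\\
1-P_k\ge\frac{1-\pi_k}2+\frac{x_k}{6\eps}.\label{eq:lower}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:sweep}
For sufficiently small $\eps$ and all large $N$, $\pi_1\le1/N$ on $[s_0/2,s_0]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:short}]
For $s\le1$, all values and controls are bounded by an absolute constant. In this proof $C$ denotes absolute constants. Put
\[
U_k=1-P_k,\qquad H_k=\frac{1-\pi_k}2+\nu x_k,\qquad\nu(s)=\frac{e^{-C_1s}}{5\eps},
\]
with $C_1$ chosen below. At $s=0$ we have $U_k\ge1-\pi_k$ and $U_k\ge x_k/(2\eps)$ for $1\le k\le\bar k$, so $U_k>H_k$. We work on $[0,s_0]$ up to the first time that $b_1=0$ or $U_k=H_k$ for some such $k$, and show that neither can happen.

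On this interval $\pi_0=1$, and \eqref{eq:pq} gives $q_1\le|Q_1|+\mu$ and $q_k\le|Q_k|$ for $2\le k\le\bar k$. For $k>\bar k$ we have $q_k\le|P_{k-1}|+|Q_k|$. So the right sides of \eqref{eq:P}--\eqref{eq:Q} with $k\ge\bar k$ are bounded by a multiple, depending on $N$, of the largest $|P_j|$ or $|Q_j|$ with $j\ge\bar k$. These variables start at zero, so they remain zero. Then $q_k=0$ for $k\ge\bar k$, and hence $\pi_k=0$ for $k\ge\bar k$.

Set $Q_0=1$. For $1\le k<\bar k$, both $|P_k'-\calL P_k|$ and $|Q_k'-\calL Q_k|$ are at most
\[
C\big(|P_k|+|P_{k+1}|+|Q_k|+|Q_{k+1}|+\mu\big).
\]
Fix $s>0$. For $r\le s$, let $\Theta(r)\ge1$ be the least number such that $|P_k(r)|,|Q_k(r)|\le\Theta(r)(\pi_k(r)+\mu(s))$ for $1\le k\le\bar k$. Apply Dynkin's formula to the chain stopped at $0$ and $\bar k$. At the end of the game and at these two states, $Q=\pi$ and $|P|\le\pi+\mu(s)$. Since $\pi_{k+1}\le\pi_k$ and $\pi$ is a martingale along the chain,
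\[
\max\big\{|P_k(r)|-\pi_k(r)-\mu(s),\ |Q_k(r)-\pi_k(r)|\big\}\le C\big(\pi_k(r)+\mu(s)\big)\int_0^r\Theta .
\]
Thus $\Theta(r)\le e^{Cr}$, and \eqref{eq:cone} follows if $e^{Cs_0}\le3/2$. In particular, $b_1\ge(\pi_1+\mu)/2>0$.

Suppose now that $U_k=H_k$ for the first time. Then $k<\bar k$, because $U_{\bar k}=1$ and $H_{\bar k}\le\frac12+\frac25$. Since $(1-x_k)\omega_k=\frac12+O(x_k)$, equation \eqref{eq:P} gives
\[
U_k'=(N-k)p_k\Delta^+U_k+kq_k\Delta^-U_k+\tfrac12p_k(1-p_k)+O(x_k).
\]
The neighbors satisfy $U_{k\pm1}\ge H_{k\pm1}$, except that $U_0=H_0-\mu$, where $\mu\le x_1$. Hence
\[
U_k'\ge-\tfrac12\pi_k'+p_k\big((1-x_k)\nu-C\big)-C(1+\nu)x_k ,
\]
with $C$ independent of $C_1$. Take $C_1=3C$, and reduce $s_0$ so that $\nu\ge1/(6\eps)$ on $[0,s_0]$. For small $\eps$, the right side then exceeds $H_k'=-\frac12\pi_k'-C_1\nu x_k$. This is impossible at a first contact, so \eqref{eq:lower} holds.
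\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sweep}]
For small $\eps$, Lemma \ref{lem:short} and $\mu\le1/(2N)$ give
\begin{equation}\label{eq:zlow}
z_k\ge\frac{1-\pi_k}2+3x_k-2\pi_{k+1}\qquad(1\le k<\bar k).
\end{equation}
So $q_k\le2\pi_k$ for $2\le k\le\bar k$. Also $q_1=b_1\le2\pi_1+1/N$. We compare $\pi$ with a front moving toward $k=0$, defined by
\[
\Phi_k=\frac{1+x_k}{1+Z_k},\qquad Z_{\bar k}=e^{Ns/10},\qquad Z_k=x_k^3Z_{k+1}\quad(1\le k<\bar k).
\]
Note that $\Phi_k(0)>1$ for $k<\bar k$, and $\Phi_k'\ge-\frac N{10}\Phi_k(1+x_k-\Phi_k)$.

Suppose that at some time $\pi_k\ge\Phi_k$, $\pi_{k+1}\le\Phi_{k+1}$ and $q_k\le3\pi_k$, where $1\le k<\bar k$. Then $\Phi_k\le1$, so $Z_k\ge x_k$, and
\[
\pi_{k+1}\le2x_k^3/Z_k\le4x_k^2\Phi_k\le x_k\pi_k .
\]
By \eqref{eq:zlow}, $p_k\ge(1+x_k-\pi_k)/2$. Therefore, for small $\eps$,
\begin{equation}\label{eq:logistic}
\pi_k'\le-\frac N4\pi_k(1+x_k-\pi_k)+3k\pi_k(1-\pi_k)<-\frac N{10}\pi_k(1+x_k-\pi_k).
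\end{equation}
Since $\pi_{\bar k}=0$, downward induction on $k$ shows that $\pi_k$ never reaches $\Phi_k$ for $k\ge2$. For $k=1$, \eqref{eq:logistic} applies whenever $\pi_1\ge\max(\Phi_1,1/N)$. Hence $\pi_1\le\max(\Phi_1,1/N)$. Finally, for small $\eps$ and $s\ge s_0/2$,
\[
Z_1(s)\ge\exp\Big(\frac{Ns}{10}-3N\int_0^{2\eps}\log\frac1x\,dx\Big)\ge e^{Ns_0/40}.
\]
So $\Phi_1\le1/N$ on $[s_0/2,s_0]$ for large $N$.
\end{proof}

\subsection{Persistence of the trigger}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Fix $\eps\le s_0/60$ small enough for both lemmas, and let $T>\pi/2$. Constants may now depend on $T$. On $[s_0/2,s_0]$ the lemmas give $|P_k|,|Q_k|\le3/N$ for all $k\ge1$. We work on $[s_0/2,T]$ up to the first time that $b_1=0$ or $z_k=1/2$ for some $k\ge1$. Such a time must be later than $s_0$.

On this interval $p_k\ge1/2$ for $1\le k\le N$, and $q_k=0$ for $k\ge2$. As before, $P_k$ and $Q_k$ remain zero for $k\ge\bar k$. For $2\le k\le\bar k$ we claim that
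\[
|P_k|,|Q_k|<R_k:=\exp\big(\bar k-k-N(s-s_0/2)/10\big).
\]
This holds at $s_0/2$. At a first contact, \eqref{eq:P}--\eqref{eq:pq} bound the derivative of $|P_k|$ or $|Q_k|$ by $-\frac N4(1-e^{-1})R_k+CR_k$. For large $N$ this is less than $R_k'$, which proves the claim. Hence $|P_k|,|Q_k|\le e^{-\eps N}$ for $k\ge2$ and $s\ge s_0$.

For $s\ge s_0$, equation \eqref{eq:P} now reads $P_1'=-(N-1)p_1P_1+O(1)$, so $P_1=O(1/N)$. Thus $z_k\ge3/4$ for all $k\ge1$. Equation \eqref{eq:Q} reads
\[
Q_1'=-Np_1Q_1-\tfrac12(\mu+Q_1)^2+O(1/N).
\]
By \eqref{eq:cone}, $Q_1(s_0)\ge-\frac12\mu(s_0)$. If $Q_1=-\frac34\mu(s_0)$, then $Q_1'\ge\frac3{16}(1-e^{-s_0})-O(1/N)>0$. So $Q_1$ never reaches that level, and $b_1\ge\frac14\mu(s_0)>0$.

Neither stopping condition can occur. Hence $p_0=0$ on $[0,T]$ for all large $N$, and the chain started at $K_0=0$ never moves. So $\theta\equiv0$ is an FLMP trajectory. We saw above that it is not an MFG equilibrium.
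\end{proof}

\section{An interior stall below the threshold}\label{sec:interior}

The trigger in Section \ref{sec:trigger} works with a margin of order $1/N$. To cover rates just below the threshold we use a second game, in which the margin is of order one. Let $h=10^{-3}$ and $c=10^5$. For a small $\eps>0$, let $\rho$ be smooth and nondecreasing, equal to $0$ for $\theta\le\frac12$ and to $1$ for $\theta\ge\frac12+\eps$. Put
\[
f(1,\cdot)=c,\qquad f(0,\cdot)=0,\qquad\psi(1,\cdot)=\rho-h,\qquad\psi(0,\cdot)=h^2\rho .
\]
Pass to a subsequence along which $N\eta_N\to0$. Then, with probability tending to one, no player makes a background jump. We consider times to go $s\le\bar s:=2h/c$. The $o(1)$ terms are uniform in $k$ and $s$.

\subsection{Bounds on the equilibrium policy}

Let $\lambda$ solve
\begin{equation}\label{eq:lambda}
\lambda_k'=(N+1-k)p_k\Delta^+\lambda_k+kq_k\Delta^-\lambda_k,\qquad\lambda_k(0)=\rho(k/N).
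\end{equation}
The chain with these rates, which we call the \emph{noiseless chain}, is $K$ with the background jumps suppressed. Thus $\lambda_k\in[0,1]$ is nondecreasing in $k$, and $\lambda_k(s)=\E[\rho(K_T/N)\mid K_{T-s}=k]+o(1)$.

Residence and terminal costs add up to a number in $[-h,1+2h]$, so all controls are at most $2$. A given player jumps with probability at most $3s$ and pays at most $2s$ for control. Hence $a_k$ and $b_k$ are within $8s+o(1)$ of $cs-h+\lambda_k$ and $h^2\lambda_k$, respectively. Since $16\bar s<h^2$, for large $N$,
\begin{equation}\label{eq:rough}
|z_k-(\lambda_k-h+cs)|\le2h^2 .
\end{equation}

We also need an upper bound with no fixed error. Consider the single player problem with $\rho$ replaced by zero and $\eta=0$. Its cost difference $Y$ solves $Y'=c-Y|Y|/2$ with $Y(0)=-h$. It crosses zero at a time $s_1\in[h/(2c),h/c]$. The optimal cost from state $0$ is $\beta(s)=-\frac12\int_0^sY_-^2$. The actual terminal cost exceeds that of this problem by at least $h^2\rho$ in both states, so
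\begin{equation}\label{eq:blow}
b_k\ge\beta+h^2\lambda_k-o(1).
\end{equation}
Next, let a player in state $1$ use the zero control. Apart from background jumps, this lowers the birth rates of $K$ and leaves its death rates unchanged. Since $\rho$ is nondecreasing, $a_k\le cs-h+\lambda_k+o(1)$. Together these bounds give
\begin{equation}\label{eq:fine}
z_k\le g(s)+\lambda_k-h^2\lambda_{k+1}+o(1),\qquad
g(s):=cs-h-\beta(s)=\begin{cases}Y(s),&s\le s_1,\\ c(s-s_1),&s\ge s_1.\end{cases}
\end{equation}

\subsection{Formation of a barrier}

Let $s_2=h^2/c$ and $s_3=h/(4c)$, so that $s_2<s_3<s_1$. Initially, $\lambda_k$ needs order $N$ values of $k$ to rise from $0$ to $1/2$. The next lemma shows that later a bounded number suffices.

\begin{lemma}\label{lem:gap}
There are absolute constants $\eps>0$ and $C_0\in\mathbb N$, and integers $m_N\in[N/2-1,2N/3]$, such that $\lambda_{m_N}(s)\to0$ for each $s\in[s_3,s_1)$, and $\lambda_{m_N+C_0}\ge1/2$ on $[s_3,\bar s]$ for large $N$.
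\end{lemma}

\begin{proof}
\emph{Step 1: two monotone markers.} Call $k$ \emph{low} if $\lambda_k\le h/2$. For $s\le s_3$, \eqref{eq:rough} gives $z_k\le-h/5$ at low $k$. Thus a low $k\ge1$ has $p_k=0$ and $q_k\ge h/5$. The same equality $p_k=0$ holds when $\lambda_k$ is slightly above $h/2$, so a low $k$ stays low and $\lambda_k$ is nonincreasing. Hence the largest low index $m(s)$ is nondecreasing on $[0,s_3]$, and $\lambda_k=0$ there for $k\le N/2$.

Let $\bar k=\lceil(\frac12+\eps)N\rceil+1\le 2N/3$. Call $k\le\bar k$ \emph{high} if $\lambda_{k-1}\ge1/4$ and $\lambda_k\ge1/2$. This property persists on $[0,\bar s]$. Indeed, \eqref{eq:rough} gives $z_j\ge\lambda_j-2h$ for every $j$. So $\lambda_k$ is nondecreasing while $\lambda_{k-1}>2h$, and when $\lambda_{k-1}=1/4$,
\[
\lambda_{k-1}'\ge\tfrac N3\cdot\tfrac15\cdot\tfrac14-N\cdot2h\cdot\tfrac14>0 .
\]
Hence the smallest high index $n(s)$ is nonincreasing. High indices have $q_k=0$ and $p_k\ge1/4$, and $\lambda_{\bar k}\equiv1$.

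\emph{Step 2: an interval on which the markers are fixed.} Summing \eqref{eq:lambda} gives, for $s\le s_2$,
\[
-\sum_{k\le m(s)}\lambda_k'\ge\frac{Nh}{10}\lambda_{m(s)},\qquad
\sum_{k=n(s)}^{\bar k}\lambda_k'\ge\frac N{12}(1-\lambda_{n(s)}).
\]
At most $2\eps N$ indices contribute, and each contributes at most $1$ to the time integral of either sum. So
\[
\int_0^{s_2}\big(\lambda_{m(s)}+1-\lambda_{n(s)}\big)ds\le C\eps
\]
for an absolute constant $C$. The markers change at most $4\eps N$ times. Let $\Lambda$ be a large absolute constant, chosen in Step 3, and then take $\eps$ small. There is then an interval $I=[s_*,s_*+\Lambda/N]\subset[0,s_2]$ on which the markers have fixed values $m$ and $n$, and such that $\lambda_m\le h/4$ and $\lambda_n\ge3/4$ at $s_*$. By Step 1, these two inequalities hold throughout $I$. Also $|z_k-(\lambda_k-h)|\le3h^2$ on $I$.

\emph{Step 3: the markers are close.} The noiseless chain jumps at rate at most $4N$. So with $r=\lceil800\Lambda/h\rceil$, it makes more than $r$ jumps during $I$ with probability at most $h/200$. Suppose that $n-m>C_0:=2r+5$, and let $j=m+2+r$.

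If $\lambda_j(s_*)\le1.01h$, then $\lambda_{m+2}\le1.015h$ on $I$. It follows that
\[
p_{m+1}\le0.02h,\qquad \Delta^+\lambda_{m+1}\le h,\qquad q_{m+1}\ge h/2,\qquad \Delta^-\lambda_{m+1}\le-h/4 .
\]
Hence $\lambda_{m+1}'\le-Nh^2/25$ on $I$, which is impossible if $\Lambda>25/h^2$.

If $\lambda_j(s_*)>1.01h$, then $\lambda_{n-3}\ge1.005h$ on $I$, so $z_k\ge0.002h$ for $k\ge n-3$. The noiseless chain started at $n-2$ then only moves up during $I$, at rate at least $0.002hN/3$ until it reaches $n$. For large $\Lambda$, it reaches $n$ with probability at least $2/3$. Then $\lambda_{n-2}(s_*+\Lambda/N)\ge\frac23\cdot\frac34=\frac12$. So $n-1$ has become high, which is also impossible.

Thus $n-m\le C_0$. Set $m_N=m$. The assertion about $\lambda_{m_N+C_0}$ follows from Step 1.

\emph{Step 4: decay at $m_N$.} Start the noiseless chain at $m_N$ with time to go $s_3$. Until the time to go is $s_2$, it only moves down, at rate at least $Nh/10$ while it is above $N/2$. If $2\eps<h(s_3-s_2)/10$, it reaches $\{k\le N/2\}$ with probability tending to one. Hence $\lambda_{m_N}(s_3)\to0$. Fix $s\in[s_3,s_1)$. By \eqref{eq:fine}, for large $N$ we have $p_{m_N}=0$ on $[s_3,s]$ as long as $\lambda_{m_N}\le|g(s)|/2$. So $\lambda_{m_N}$ is nonincreasing on $[s_3,s]$, and $\lambda_{m_N}(s)\to0$.
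\end{proof}

\subsection{The fluid limit at the barrier}

\begin{proof}[Proof of Proposition \ref{prop:threshold}(b)]
Consider the integers $j\ge0$ for which $\lambda_{m_N+j}(r_N)\to0$ along some subsequence and for some times $r_N\to s_1$. By Lemma \ref{lem:gap}, $j=0$ has this property and no $j\ge C_0$ does. Take the largest such $j$, pass to its subsequence, and put $k=m_N+j$. We may assume that $k/N\to\theta_0\in[\frac12,\frac23]$.

By maximality, there are $\kappa,\tau>0$ such that $\lambda_{k+1}\ge\kappa$ on $[s_1-\tau,s_1+\tau]$ for all large $N$. Reduce $\tau$ so that $c\tau\le h^2\kappa/2$, and set $T=s_1+\tau\le\bar s$. By \eqref{eq:fine}, for large $N$ we have $z_k<0$ on $[r_N,T]$ as long as $\lambda_k\le h^2\kappa/4$. While $z_k<0$, the value $\lambda_k$ cannot increase. Therefore
\begin{equation}\label{eq:blocked}
p_k=0\ \text{ on }[r_N,T],\qquad\lambda_k(T)\to0 .
\end{equation}

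Start the game at $K_0=k$. Below, quantities without an index are evaluated at $K_t$, and the time to go is $T-t$. The martingale property gives $\E\lambda\to0$ uniformly in $t$. By \eqref{eq:fine} and the monotonicity of $\lambda_j$ in $j$,
\begin{equation}\label{eq:pqlim}
p\le g_++\lambda+o(1),\qquad q\ge Y_--\lambda-o(1).
\end{equation}
The horizon is so short that $K_t/N$ stays in $[\frac14,\frac34]$ with probability tending to one. Hence the bound \eqref{eq:energy} in Appendix \ref{app:proofs}, which holds for any initial state, gives $\E\int_0^Tq|\Delta^-b|\,dt\to0$. Dynkin's formula applied to \eqref{eq:b} then shows that the initial cost of a player in state $0$ is $-\frac12\E\int_0^Tq^2dt+o(1)$. By \eqref{eq:blow}, $\E\int_0^Tq^2dt\le\int_0^TY_-^2dt+o(1)$. Together with \eqref{eq:pqlim} and the identity
\[
(q-Y_-)^2=q^2-Y_-^2-2Y_-(q-Y_-),
\]
this yields $q\to Y_-$ in $L^2(dt\times\P)$.

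For $t\le\tau$ we thus have $q\to0$. By \eqref{eq:blocked}, $K_t\le k$ for $t\le T-r_N$ with probability tending to one, and $T-r_N\to\tau$. For $t\ge\tau$, \eqref{eq:pqlim} gives $p\to0$. The martingale part of $K_t/(N+1)$ has variance $O(1/N)$. So $K_t/(N+1)$ converges uniformly in probability to
\[
\theta_t=\theta_0\exp\Big(-\int_0^tY_-(T-r)\,dr\Big)\in(0,1).
\]
Since $\lambda_k(T)\to0$, we have $\rho(\theta_T)=0$. The solution of \eqref{eq:y} along $\theta$ is therefore $y_t=Y(T-t)$. It is positive on $[0,\tau)$, where $\theta$ is constant, so \eqref{eq:theta} fails.
\end{proof}

\appendices

\section{Proofs of Propositions \ref{prop:threshold}(a) and \ref{prop:stalls}}\label{app:proofs}

We return to forward time. We first record a quadratic variation bound, then establish two lemmas, and then prove the propositions. The abbreviation w.h.p.\ means with probability tending to one.

Extend $a$ and $b$ to all $k\in\{0,\dots,N+1\}$ by
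\[
-\dot a_{N+1}=\calL a_{N+1},\quad a_{N+1}(T)=\psi(1,1),\qquad -\dot b_0=\calL b_0,\quad b_0(T)=\psi(0,0).
\]
By the maximum principle, the extensions are bounded uniformly in $N$. Let $d_k=a_k-b_k$, $A_t=a_{K_t}(t)$, $B_t=b_{K_t}(t)$ and $D=A-B$. Other quantities without an index are also evaluated at $(K_t,t)$. Let $(\calF_t)$ be the filtration of $K$. By \eqref{eq:a}--\eqref{eq:b}, we have $dA=-F^adt+dM^a$ and $dB=-F^bdt+dM^b$, where $M^a$ and $M^b$ are martingales and
\[
F^a=f\big(1,\tfrac KN\big)+\tfrac12p^2-(p+\eta_N)d_{K+1},\qquad
F^b=f\big(0,\tfrac{K-1}N\big)+\tfrac12q^2+(q+\eta_N)d_{K-1}.
\]
Here $F^a=0$ if $K=N+1$, and $F^b=0$ if $K=0$. The processes $A,B,F^a,F^b$ are uniformly bounded. So for every interval $I=[t_1,t_2]$ and every initial state,
\begin{equation}\label{eq:energy}
\calE(I):=\E\int_I\sum_\pm\gamma^\pm\big(|\Delta^\pm a|^2+|\Delta^\pm b|^2\big)dt
=\E\big[(M^a_{t_2}-M^a_{t_1})^2+(M^b_{t_2}-M^b_{t_1})^2\big]\le C .
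\end{equation}

Now fix a subsequential FLMP trajectory $\theta$, and take all limits along its subsequence. Let $v=(1-\theta)p-\theta q$. The martingale part of $K/(N+1)$ has variance $O(1/N)$. It follows that $\theta$ is Lipschitz and that, with $w=\dot\theta-\eta(1-2\theta)$,
\begin{equation}\label{eq:lln}
\sup_t\Big|\int_0^t(v-w)\,dr\Big|\to0\quad\text{in probability.}
\end{equation}
In particular $-C\theta\le\dot\theta\le C(1-\theta)$, so $\theta$ cannot leave $(0,1)$. Let $t_0=\inf\{t:0<\theta_t<1\}\wedge T$. Then $0<\theta<1$ on $(t_0,T]$. If $t_0>0$, we may assume, by exchanging the names of the states, that $\theta=0$ on $[0,t_0]$. In that case \eqref{eq:lln} gives
\begin{equation}\label{eq:corner}
\eta=0,\qquad\E\int_0^{t_0}p\,dt\to0 .
\end{equation}

The first lemma says that the costs-to-go along the equilibrium path become deterministic, whatever the size of $\eta_N$. The second says that, when background jumps are rare, a population that has met a pivotal player cannot move on while $D$ stays positive.

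\begin{lemma}\label{lem:det}
There are Lipschitz functions $\bar a,\bar b$ on $[t_0,T]$ such that $y=\bar a-\bar b$ satisfies $y_T=\delta\psi(\theta_T)$ and
\begin{equation}\label{eq:ylim}
-\dot y=\delta f(\theta)-2\eta y-\frac w2\Big(\frac{y_+}{1-\theta}+\frac{y_-}\theta\Big)\quad\text{a.e.\ on }(t_0,T),
\end{equation}
and such that the following hold.
\begin{enumerate}
\item[(i)] Let $I=[t_1,T]$ with $t_0<t_1<T$. Then $A\to\bar a$ and $B\to\bar b$ uniformly on $I$ in probability, $\calE(I)\to0$, and $p(p-y)$ and $q(q+y)$ tend to zero in $L^1(dt\times\P)$ on $I$.
\item[(ii)] Let $I_\ell=[t_0-\ell,(t_0+\ell)\wedge T]$ with $0<\ell<t_0$. Then w.h.p.\ $|A-\bar a_{t_0}|+|B-\bar b_{t_0}|\le C\ell$ on $I_\ell$, and $\limsup\calE(I_\ell)\le C\ell^2$. Here $C$ does not depend on $\ell$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:norestart}
Suppose $N\eta_N\to0$. Let $\kappa>0$, and let $I=[t_1,t_2]$ be an interval on which $\theta<1$. Suppose that w.h.p.\ $D\ge3\kappa$ on $I$ and all jumps of $A$ and $B$ in $I$ have size less than $\kappa$. Let $\sigma$ be the first time in $I$ that $|\Delta^+b|\ge2\kappa$, with $\sigma=\infty$ if there is none. Then w.h.p.\ either $\sigma=\infty$, or $K$ is constant and $|\Delta^+b|>\kappa$ on $[\sigma,t_2]$.
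\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:det}]
If $t_0=T$, set $\bar a_T=\psi(1,\theta_T)$ and $\bar b_T=\psi(0,\theta_T)$. Only (ii) then needs proof.

Otherwise fix $I=[t_1,T]$ with $t_1>t_0$, and let $o(1)$ refer to $L^1(dt\times\P)$ on $I$. W.h.p.\ $K/N$ is bounded away from $0$ and $1$ on $I$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
(p+\eta_N)(|\Delta^+a|+|\Delta^+b|)+(q+\eta_N)(|\Delta^-a|+|\Delta^-b|)=o(1).
\]
The controls can be written as
\begin{equation}\label{eq:controls}
p=(D-\Delta^+b)_+,\qquad q=(-D-\Delta^-a)_+ .
\end{equation}
Hence $p(p-D)=-p\Delta^+b$ and $q(q+D)=-q\Delta^-a$ are $o(1)$. So are $pD_-$ and $qD_+$, which are bounded by the absolute values of these expressions. It follows that
\[
F^a=f(1,\theta)-\eta D-\frac{vD_+}{2(1-\theta)}+o(1),\qquad
F^b=f(0,\theta)+\eta D+\frac{vD_-}{2\theta}+o(1).
\]

We next replace $v$ by the deterministic function $w$. Let $X$ be $D_+/(1-\theta)$ or $D_-/\theta$. Let $X^\ell$ be $X$ frozen at the left endpoints of a grid of mesh $\ell$ in $I$. The drift of $D$ is bounded and its martingale part satisfies \eqref{eq:energy}. So $\E\int_I|X-X^\ell|^2dt\le C\ell$, uniformly in $N$. For fixed $\ell$, \eqref{eq:lln} gives $\sup_{t\in I}|\int_t^TX^\ell(v-w)dr|\to0$ in probability. Letting $\ell\to0$ gives the same conclusion for $X$.

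Define
\[
G^a(t,x)=f(1,\theta_t)-\eta x-\frac{w_tx_+}{2(1-\theta_t)},\qquad
G^b(t,x)=f(0,\theta_t)+\eta x+\frac{w_tx_-}{2\theta_t}.
\]
We have shown that $\sup_{t\in I}|\int_t^T(F^a-G^a(r,D_r))dr|\to0$ in probability, and hence in $L^2$. The same holds for $b$. The functions $G^a$ and $G^b$ are Lipschitz in $x$, uniformly on $I$. So the equations
\[
\bar a_t=\psi(1,\theta_T)+\int_t^TG^a(r,y_r)dr,\qquad
\bar b_t=\psi(0,\theta_T)+\int_t^TG^b(r,y_r)dr,\qquad y=\bar a-\bar b,
\]
have a unique solution on $(t_0,T]$, and it satisfies \eqref{eq:ylim}. Since $A_t=\E[A_T+\int_t^TF^adr\mid\calF_t]$, and likewise for $B$,
\[
|A_t-\bar a_t|+|B_t-\bar b_t|\le\E\Big[e_N+C\int_t^T|D_r-y_r|\,dr\ \Big|\ \calF_t\Big]\qquad(t\in I),
\]
where $e_N\to0$ in $L^2$. Gronwall's inequality gives $\sup_{t\in I}\E|D_t-y_t|\to0$. Doob's inequality then gives uniform convergence of $A$ and $B$. The increment $M^a_T-M^a_{t_1}=A_T-A_{t_1}+\int_IF^adt$ is bounded and tends to zero in probability, as does the increment of $M^b$. So $\calE(I)\to0$, which completes (i).

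The functions $t\mapsto\E A_t$ and $t\mapsto\E B_t$ have Lipschitz constants independent of $N$ and $t_1$. Hence $\bar a$ and $\bar b$ extend to Lipschitz functions on $[t_0,T]$.

For (ii), let $t_2=(t_0+\ell)\wedge T$. Then $A_{t_2}\to\bar a_{t_2}$ in $L^2$, and $|A_t-\E[A_{t_2}\mid\calF_t]|\le C\ell$ on $I_\ell$. The same holds for $B$, so Doob's inequality gives the first assertion. The increments of $M^a$ and $M^b$ over $I_\ell$ are then bounded, and w.h.p.\ of size at most $C\ell$. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norestart}]
Choose $c_0>0$ with $\theta<1-c_0$ on $I$. Let $G$ be the event that the assumed bounds hold, that $K\le(1-c_0)N$ on $I$, and that $K$ never jumps down at a time when $q=0$. Such jumps have rate at most $(N+1)\eta_N$, so $\P(G)\to1$. If $q_k>0$, then $a_{k-1}<b_k=a_k-d_k$. A down jump from $k$ would then change $A$ by more than $d_k$. So on $G$ there are no down jumps in $(t_1,t_2]$.

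On $\{\sigma\le t_2\}$, let $k=K_\sigma$. Let $\sigma'$ be the first $t>\sigma$ with $|\Delta^+b_k(t)|=\kappa$, or $\infty$ if there is none. This time is $\calF_\sigma$-measurable, because $b_k$ and $b_{k+1}$ are deterministic. An up jump from $k$ during $(\sigma,\sigma']$ would change $B$ by at least $\kappa$. So on $G$, $K$ is constant on $[\sigma,\sigma'\wedge t_2]$. It remains to show that $\P(G\cap\{\sigma'\le t_2\})\to0$.

That event is contained in the $\calF_\sigma$-measurable event
\[
H=\{\sigma'\le t_2,\ k\le(1-c_0)N,\ d_k\ge3\kappa\text{ on }[\sigma,\sigma']\}.
\]
The function $\Delta^+b_k$ has Lipschitz constant at most $CN$. So on $H$, the interval $[\sigma,\sigma']$ contains a subinterval of length $\kappa/(CN)$ on which $|\Delta^+b_k|\le2\kappa$. There $p_k\ge\kappa$ and $\gamma_k^+\ge c_0N\kappa$. Thus on $H$, the conditional probability of a jump in $(\sigma,\sigma']$ is at least $c_1=1-e^{-c_0\kappa^2/C}>0$. No such jump occurs on $G$. Therefore $c_1\P(H)\le\P(G^c)\to0$.
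\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:threshold}(a)]
Let $t_0<t_1<T$. Since $\liminf N\eta_N>0$, w.h.p.\ both $\gamma^+$ and $\gamma^-$ are bounded below on $[t_1,T]$ by a positive constant. By Lemma \ref{lem:det}(i), $\Delta^\pm a$ and $\Delta^\pm b$ tend to zero in $L^2$ there. By \eqref{eq:controls}, $p\to y_+$ and $q\to y_-$. Hence $w=(1-\theta)y_+-\theta y_-$, which is \eqref{eq:theta}. Substituting into \eqref{eq:ylim} gives \eqref{eq:y}. So the MFG equations hold on $[t_0,T]$, and the proof is complete if $t_0=0$.

\emph{Suppose $0<t_0<T$.} W.h.p.\ $\gamma^+$ is bounded below by a positive constant on $[0,t_0]$. Lemma \ref{lem:det}(ii) and the Cauchy--Schwarz inequality give
\[
\limsup\E\int_{t_0-\ell}^{t_0}|\Delta^+b|\,dt\le C\ell^{3/2}.
\]
Since $p\ge D-|\Delta^+b|$, \eqref{eq:corner} implies $0\ge\ell(y_{t_0}-C\ell)-C\ell^{3/2}$ for all small $\ell$. So $y_{t_0}\le0$. On the other hand, $\theta$ leaves $0$ at $t_0$, so $y$ is positive at times arbitrarily close to $t_0$ on the right. Thus $y_{t_0}=0$ and $\delta f(0)=-\dot y_{t_0+}\le0$. The backward continuation of $y$ by \eqref{eq:y} is then nonpositive on $[0,t_0]$, so \eqref{eq:theta} holds there too.

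\emph{Suppose $t_0=T$,} so that $\theta\equiv0$. We adapt the change of measure in \cite{HL}, applying it to the population count instead of to one player. Let $y$ solve \eqref{eq:y} along $\theta\equiv0$, and let $\Gamma=\max|y|$. Let one player, who starts in state $1$, deviate to the controls $y_+$ in state $1$ and $y_-$ in state $0$. At count $k$, the resulting count process has up intensity at most $\hat\gamma_k^+$ and down intensity at least $\hat\gamma_k^-$, where
\[
\hat\gamma^+_k=\gamma_k^++\Gamma,\qquad\hat\gamma_k^-=(k-1)_+(q_k+\eta_N).
\]
It can therefore be coupled to lie below the chain $\hat K$ with rates $\hat\gamma^\pm$ and the same initial state. Fix $\kappa\in(0,\frac12)$, and stop $K$ and $\hat K$ when they exceed $\kappa N$. For $k\le\kappa N$,
\[
\sum_\pm\frac{(\hat\gamma_k^\pm-\gamma_k^\pm)^2}{\gamma_k^\pm}\le\frac{2\Gamma^2}{N\eta_N}+q_k+\eta_N\le C,
\]
where the down term is omitted at $k=0$. The squared likelihood ratio of the two stopped chains is a product of two factors. One is the likelihood ratio for the rates $(\hat\gamma^\pm)^2/\gamma^\pm$, and the other is the exponential of the time integral of this sum. So its expectation is at most $e^{CT}$, and the Cauchy--Schwarz inequality gives
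\[
\P\big(\max_t\hat K_t>\kappa N\big)\le e^{CT/2}\,\P\big(\max_tK_t>\kappa N\big)^{1/2}\to0 .
\]
The population thus still converges to $0$ after the deviation. So the cost of the deviation tends to the optimal cost against $\theta\equiv0$, which is $Tf(1,0)+\psi(1,0)-\frac12\int_0^Ty_+^2dt$. In equilibrium, by \eqref{eq:corner}, the same player w.h.p.\ never moves, and so pays at least $Tf(1,0)+\psi(1,0)-o(1)$. The Nash property forces $y_+\equiv0$, which is \eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stalls}]
If $N\eta_N$ is bounded away from zero along a further subsequence, the preceding proof applies and there are no stalls. So assume $N\eta_N\to0$. Take $y$ from Lemma \ref{lem:det}, and note that $w=\dot\theta$.

\emph{Times in $(t_0,T]$ with $y=0$.} On this set, Lemma \ref{lem:det}(i) gives $p,q\to0$ locally in $L^2$. By \eqref{eq:lln}, the bounded functions $\E v$ converge weakly to $w$. So $w=0$ a.e.\ on the set, and \eqref{eq:y} and \eqref{eq:theta} hold a.e.\ there.

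\emph{Times in $(t_0,T]$ with $y\ne0$.} Let $J$ be a component of $\{t\in(t_0,T]:y_t>0\}$, and let $[t_1,t_2]\subset J$. By Lemma \ref{lem:det}(i), $q\to0$ in $L^1$ on this interval, and Lemma \ref{lem:norestart} applies for all small $\kappa$. So w.h.p.\ $|p-y|\le3\kappa$ before $\sigma$, and $K$ is constant after $\sigma$. Choose a large $N$ and an outcome for which these statements hold and for which both $\int_{t_1}^{t_2} q\,dt$ and the errors in the fluid approximation are small. This gives a number $\sigma_\kappa\in[t_1,t_2]$ such that
\[
\sup_{t_1\le t\le t_2}\Big|\theta_t-\theta_{t_1}-\int_{t_1}^{t\wedge\sigma_\kappa}(1-\theta_r)y_r\,dr\Big|\le C\kappa .
\]
If $t_2=T$, we may take $\sigma_\kappa=T$. Indeed, $|\Delta^+b|=O(1/N)$ at time $T$, so Lemma \ref{lem:norestart} forces $\sigma=\infty$ w.h.p.

Let $\kappa\to0$ along a sequence for which $\sigma_\kappa$ converges. We find that, on $[t_1,t_2]$, $\dot\theta=(1-\theta)y$ up to some time and $\dot\theta=0$ afterwards. Since $(1-\theta)y>0$ on $J$ and $[t_1,t_2]$ was arbitrary, the same description holds on $J$. On the first part of $J$, \eqref{eq:ylim} reduces to \eqref{eq:y}. The second part is empty if $T\in J$. Otherwise it ends at the right endpoint $\tau$ of $J$, where $y_\tau=0$. On that part, \eqref{eq:ylim} reads $-\dot y=\delta f(\theta_\tau)$, so it is a stall. The components of $\{y<0\}$ are treated by exchanging the states.

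\emph{The interval $[0,t_0]$, if $t_0>0$.} Suppose that $y_{t_0}>0$, and let $\kappa=y_{t_0}/4$. By Lemma \ref{lem:det}(ii), Lemma \ref{lem:norestart} applies on $I_\ell$ for small $\ell$. W.h.p.\ $p\ge\kappa$ on $I_\ell$ before $\sigma$, so \eqref{eq:corner} implies that $\sigma<t_0$ w.h.p. If $t_0<T$, then $\theta$ is constant just after $t_0$, contrary to the definition of $t_0$. If $t_0=T$, then $|\Delta^+b|>\kappa$ at time $T$, contrary to the terminal condition. Hence $y_{t_0}\le0$.

Continue $y$ backward over $[0,t_0]$ by $-\dot y=\delta f(0)+\frac12y_-^2$. This equation is autonomous, so $y$ is monotone there. Where $y\le0$, equations \eqref{eq:y} and \eqref{eq:theta} hold with $\theta=0$. The set where $y>0$ is either empty or an interval $[0,\tau)$ on which $y_t=(\tau-t)\delta f(0)$. In the second case $(0,\tau)$ is a stall.
\end{proof}

\end{document}
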